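\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{\bf Example}
\numberwithin{equation}{section}
\def\E{\mathbb E}\def\P{\mathbb P}\def\e{\varepsilon}
\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cF{\mathcal F}
\def\cK{\mathcal K}\def\cS{\mathcal S}\def\cU{\mathcal U}

\begin{document}

\title[A load without moments]{A load for queues and Jackson networks without moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Generalised Jackson network, infinite mean, load, recurrence, rate stability, Kesten--Erickson theorem, Mittag-Leffler queue}
\subjclass[2020]{Primary: 60K25, 60F15. Secondary: 60K05, 90B15}

\begin{abstract}
The load of a queue is undefined when inter-arrival and service times both have infinite mean. For systems driven by finitely many independent renewal clocks with arbitrary laws on $(0,\infty)$, we construct a lower and an upper load from explicit integral tests. An open generalised Jackson network, with any number of input streams and servers, is rate stable if and only if its upper load is at most one. Suppose in addition that stations have single servers, every stream can reach every station, and inter-arrival times are unbounded. Then the network empties infinitely often if its lower load is below one, and its population tends to infinity if the lower load exceeds one. The same dichotomy holds for a single restless queue with several streams and servers. We do not decide emptying at lower load one. The results rest on a formula for the almost sure lower limit of a ratio of superposed renewal processes, which extends the Kesten--Erickson theorem. Unlike in that theorem, the limit can be finite and positive when all means are infinite.
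\end{abstract}
\maketitle

\section{Introduction}

The first number one computes for a queuing system is its load. It separates stability from overload in the M/M/1 queue and in Jackson networks \cite{Jackson}. It continues to do so when exponential times are replaced by general ones with finite means \cite{BF,Dai,MD,Sigman}.

Models with Mittag-Leffler inter-event times fall outside this theory. Butt, Georgiou and Scalas \cite{BGS} studied three such queues, and pointed out that some other characterisation of stability must replace the load when neither mean exists. Their third model, now called the restless queue, is the reflected difference of two independent renewal processes. Georgiou, Scalas and Vysotsky \cite{GSV} added priority classes and proved that this queue empties infinitely often whenever the arrival index is at most the service index. Ascione and Caputo \cite{AC} distinguish the traffic regimes of five Mittag-Leffler queues through scaling limits. These works concern one station and one family of distributions.

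For general distributions, the closest earlier result is a theorem on random walks. If the steps are not integrable, Kesten \cite{Kesten} proved that the upper and lower limits of the sample mean are infinite, and Erickson \cite{Erickson} determined their signs by an integral test involving truncated means. Through Lindley's recursion this decides recurrence for one stream feeding one server. It also suggests that, without means, a load can only be $0$ or $\infty$.

That suggestion is wrong once renewal processes are superposed. For example, take $p$ input streams with inter-arrival tails asymptotic to $1/(\lambda x)$, and $s$ servers with service tails asymptotic to $1/(\mu x)$. All means are infinite. We show that the ratio of arrivals to potential services has almost sure lower and upper limits
\[
\rho_-=\frac{(p-1)\lambda}{s\mu},\qquad \rho_+=\frac{p\lambda}{(s-1)\mu}.
\]

In this article we compute such limits for arbitrary distributions (Theorem \ref{thm:law}), and prove that they play the role of the load. The upper load characterises rate stability of every open generalised Jackson network (Theorem \ref{thm:rate}). Away from the value one, the lower load decides recurrence of a single station (Theorem \ref{thm:single}). It also decides whether an entire network empties infinitely often, provided that stations have single servers, every stream can reach every station, and inter-arrival times are unbounded (Theorem \ref{thm:empty}). With finite means both loads equal the classical one. We do not study equilibrium distributions.

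The formula says that extreme behaviour is produced by silencing some clocks with one long gap each, while the others run at their truncated-mean rates. Related effects of several large terms are known for trimmed sums \cite{Mori} and for waiting-time tails in multi-server queues with finite means \cite{FK}. Without regular variation, the difficulty is that no truncation level fixed in advance is suitable. We choose the level according to the sample path (Lemma \ref{lem:select}).

\subsection{Structure of the article:}
Section \ref{sec:prelim} describes the models, and Section \ref{sec:results} contains the results and examples. The strong law is proved in Section \ref{sec:law}. Section \ref{sec:rate} treats rate stability and the single station, and Section \ref{sec:empty} treats emptying of the network. Two elementary lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

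\subsection{Clocks}
A \emph{clock} $i$ is an i.i.d.\ sequence of \emph{gaps} $X_{i,1},X_{i,2},\dots$ with values in $(0,\infty)$. There are finitely many clocks, and they are independent. Put
\begin{gather*}
S_i(h)=X_{i,1}+\dots+X_{i,h},\qquad N_i(t)=\max\{h\ge0:S_i(h)\le t\},\\
\bar F_i(x)=\P\{X_{i,1}>x\},\qquad m_i(x)=\E(X_{i,1}\wedge x),\qquad u_i(x)=x/m_i(x).
\end{gather*}
We drop the index when there is only one clock. The function $u$ is continuous and nondecreasing, is strictly increasing for large $x$, and tends to infinity. Also
\begin{equation}\label{eq:basic}
\bar F(x)\le 1/u(x),\qquad m(x)-m(y)\le x\bar F(y)\quad(y\le x).
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line.

\begin{lemma}\label{lem:elem}
For every clock, $x>0$, $h\ge0$ and $\e,\theta,a\in(0,1]$:
\begin{enumerate}
\item[(a)] $\P\{S(h)>\theta x\}\le h/(\theta u(x))$;
\item[(b)] $\P\{N(\theta x)<(1+\e)\theta u(x)\}\ge\e^2\theta/3$;
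\item[(c)] $\E e^{-aX_1/x}\le\exp\{-a/((1+a)u(x))\}$.
\end{enumerate}
\end{lemma}

We also use the following case of the Kochen--Stone lemma \cite{KS}.

\begin{lemma}\label{lem:KS}
Let $B_k$ be independent events with $\sum_k\P(B_k)=\infty$. If $\Omega_k\subset B_k$ and $\P(\Omega_k)\ge c\P(B_k)$, then $\P\{\Omega_k\text{ i.o.}\}>0$.
\end{lemma}

Indeed, $\P(\Omega_k\cap\Omega_l)\le c^{-2}\P(\Omega_k)\P(\Omega_l)$ for $k\ne l$.

\subsection{The queuing models}
An \emph{open generalised Jackson network} has stations $1,\dots,d$ and starts empty. A set $\cA$ of clocks describes the input \emph{streams}. Each tick of stream $i$ brings one customer to a fixed station $e(i)$.

Station $j$ has a nonempty set $\cS_j$ of servers, possibly with different laws. The gaps of clock $i\in\cS_j$ are the successive service times of that server. Services are not interrupted, and no server is idle while a customer waits at its station. The rule for choosing among idle servers is arbitrary.

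After service at $j$, a customer moves to $j'$ with probability $p_{jj'}$, and leaves with the remaining probability. Each station has its own i.i.d.\ sequence of routing decisions, independent of everything else. Let $R_{jj'}(h)$ count the moves to $j'$ among the first $h$ decisions at $j$. The matrix $P=(p_{jj'})$ has spectral radius less than one. Put
\[
G=(\mathrm{Id}-P)^{-1},\qquad v_{ij}=G_{e(i)j}.
\]
Thus $v_{ij}$ is the mean number of visits to $j$ by a customer of stream $i$. We assume that each station can be reached by some stream.

Let $E_j(t)$ count external arrivals at $j$, and put $A=\sum_jE_j$. If $T_i(t)$ is the busy time of server $i$, then the number of completed services and the number of customers at $j$ are
\[
D_j(t)=\sum_{i\in\cS_j}N_i(T_i(t)),\qquad L_j(t)=E_j(t)+\sum_{j'}R_{j'j}(D_{j'}(t))-D_j(t).
\]
The \emph{demand} and the \emph{capacity} of station $j$ are
\[
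V_j(t)=\sum_{i\in\cA}v_{ij}N_i(t),\qquad \Gamma_j(t)=\sum_{i\in\cS_j}N_i(t)\ge D_j(t).
\]
The network is \emph{rate stable} if $L_j(t)/V_j(t)\to0$ almost surely for every $j$.

For one station without feedback we have $V=A$, and we call the model the \emph{ordinary queue}. In the \emph{restless queue} the service clocks keep running when there are no customers. As in \cite{BGS}, its length is
\[
L(t)=A(t)-\Gamma(t)-\inf_{0\le s\le t}\{A(s)-\Gamma(s)\}.
\]

\section{Results}\label{sec:results}

\subsection{The strong law for superposed clocks}
Let $\cC_1,\cC_2$ be disjoint nonempty sets of clocks. A \emph{ratio form} is a function
\[
f(y)=\max_{1\le j\le d}\frac{a_j(y)}{b_j(y)},\qquad a_j(y)=\sum_{i\in\cC_1}a_{ji}y_i,\qquad b_j(y)=\sum_{i\in\cC_2}b_{ji}y_i,
\]
where all $a_{ji}>0$, all $b_{ji}\ge0$, and no $b_j$ vanishes identically. Write $N=(N_i)_i$ and $u=(u_i)_i$. For $n\ge n_0$, with $n_0$ large, define $\tau(n)$ by
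\[
\min_jb_j\big(u(\tau(n))\big)=n.
\]
For $I\subset\cC_1$, let $u^I$ be $u$ with the coordinates in $I$ replaced by zero, and put
\[
\pi_I(n)=\prod_{i\in I}\big(1\wedge n\bar F_i(\tau(n))\big),\qquad\pi_\emptyset=1.
\]
Up to constants, $\pi_I(n)$ is the probability that each clock in $I$ has a gap longer than $\tau(n)$ among its first $n$ gaps. Finally, let
\begin{equation}\label{eq:rho}
\begin{gathered}
J(r)=\sum_{I\subset\cC_1}\int_{n_0}^\infty\mathbf 1\big\{f(u^I(\tau(n)))\le r\big\}\,\pi_I(n)\,\frac{dn}n,\\
\varrho(f)=\inf\{r>0:J(r)=\infty\}.
\end{gathered}
\end{equation}
Our conventions are $\inf\emptyset=1/0=\infty$ and $1/\infty=0$.

\begin{theorem}\label{thm:law}
For every ratio form and all gap distributions on $(0,\infty)$,
\[
\liminf_{t\to\infty}f(N(t))=\varrho(f)\qquad\text{a.s.}
\]
\end{theorem}

We identify a ratio of linear combinations of the $N_i$ with the corresponding form. The \emph{upper load} of a network is
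\[
\rho_+=\max_j\frac1{\varrho(\Gamma_j/V_j)}.
\]
If all $v_{ij}>0$, then $\max_jV_j/\Gamma_j$ is a ratio form, and the \emph{lower load} is
\[
\rho_-=\varrho\big(\max_jV_j/\Gamma_j\big).
\]
By Theorem \ref{thm:law}, these are the almost sure upper and lower limits of $\max_jV_j(t)/\Gamma_j(t)$.

\subsection{The single station}

\begin{theorem}\label{thm:single}
Consider an ordinary or restless queue with any number of streams and servers. Almost surely,
\[
\liminf_{t\to\infty}L(t)/A(t)=(1-1/\rho_-)^+.
\]
In particular, $L(t)\to\infty$ if $\rho_->1$. If $\rho_-<1$, then almost surely, at arbitrarily large times, the restless queue is empty and the ordinary queue has an idle server. For the ordinary queue we also have
\[
\limsup_{t\to\infty}L(t)/A(t)=(1-1/\rho_+)^+\qquad\text{a.s.}
\]
\end{theorem}

\subsection{The Jackson network}

\begin{theorem}\label{thm:rate}
An open generalised Jackson network is rate stable if and only if $\rho_+\le1$.
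\end{theorem}

\begin{theorem}\label{thm:empty}
Suppose that each station has one server, that $v_{ij}>0$ for all $i\in\cA$ and all $j$, and that the gaps of every stream have unbounded support.
\begin{enumerate}
\item If $\rho_-<1$, then almost surely there are arbitrarily large $t$ with $L_1(t)=\dots=L_d(t)=0$.
\item If $\rho_->1$, then $\liminf_{t\to\infty}\sum_jL_j(t)/A(t)>0$ almost surely.
\end{enumerate}
\end{theorem}

The condition $v_{ij}>0$ holds, for example, if $P$ is irreducible. Unbounded support is automatic for streams with infinite mean. Some such condition is needed, since an underloaded deterministic tandem queue may never empty. At $\rho_-=1$ the load alone cannot decide the question: already for exponential clocks, Popov \cite{Popov} proved that a network with maximal load one is recurrent if and only if at most two stations have load one.

\subsection{Examples}

\begin{example}[Finite means]
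If all means are finite, then $\tau(n)\asymp n$ and $\int\pi_I(n)\,dn/n<\infty$ for $I\ne\emptyset$. Hence $\varrho(f)$ is the value of $f$ at the vector of reciprocal means.
\end{example}

\begin{example}[Mittag-Leffler clocks]
Let $\bar F_i(x)\asymp x^{-\alpha_i}$ with $\alpha_i\in(0,1)$, so that $u_i(x)\asymp x^{\alpha_i}$. Put
\[
\alpha=\max_{i\in\cC_1}\alpha_i,\qquad\beta=\min_j\max_{i:\,b_{ji}>0}\alpha_i.
\]
If $\alpha\le\beta$, then $\pi_{\cC_1}\asymp1$ and $\varrho(f)=0$. If $\alpha>\beta$, every set that contributes to $J(r)$ at large $n$ contains a clock of index $\alpha$. Then $\pi_I(n)\le Cn^{1-\alpha/\beta}$ and $\varrho(f)=\infty$.

So a network as in Theorem \ref{thm:empty} empties infinitely often exactly when the largest arrival index is at most the smallest service index. It is rate stable exactly when this inequality is strict. The time scales play no part. For one restless server we recover the recurrence theorem of \cite{GSV}.
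\end{example}

\begin{example}[Finite loads with infinite means]
Let the gaps of clock $i$ have the law of $X/\lambda_i$, where $\P\{X>x\}\sim1/x$. Then $u_i(x)\sim\lambda_ix/\log x$ and $\pi_I(n)\asymp(\log n)^{-|I|}$. Therefore
\[
\varrho(f)=\min_{|I|\le1}f(\lambda^I).
\]
This gives the formulas of the Introduction. In particular, the GI/GI/$s$ queue with these tails is rate stable if and only if $\lambda\le(s-1)\mu$.

If instead $\P\{X>x\}\sim x^{-1}(\log x)^{\gamma-1}\exp\{(\log x)^\gamma\}$ with $0<\gamma<1$, then $\pi_I(n)\asymp(\log n)^{-(1-\gamma)|I|}$. The minimum is now taken over $|I|\le1/(1-\gamma)$.
\end{example}

\begin{example}[The number of streams]
Let $p$ streams with tails of order $x^{-\alpha}(\log x)^{-\theta}$ feed one server with tail of order $x^{-\alpha}$, where $0<\alpha<1$ and $\theta>0$. Only $I=\cA$ contributes, and $\pi_\cA(n)\asymp(\log n)^{-p\theta}$. The queue empties infinitely often if $p\theta\le1$, and tends to infinity otherwise.
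\end{example}

\section{The strong law for superposed clocks}\label{sec:law}

Let $\varphi\ge0$ be bounded and measurable. In $[2^k,2^{k+1}]$ there is a point at which $\varphi$ is at most its average with respect to $dn/n$, and a point at which it is at least this average. So we can choose $n_k\in[2^k,2^{k+1}]$ such that $\sum_k\varphi(n_k)$ converges if and only if $\int\varphi(n)\,dn/n$ does. We write $\tau_k=\tau(n_k)$.

\subsection{The upper bound}
Let $r>\varrho(f)$. Then $J(r)=\infty$, so there are $I\subset\cC_1$, an infinite set $\cK$ and points $n_k$ with
\begin{equation}\label{eq:div}
f(u^I(\tau_k))\le r\quad(k\in\cK),\qquad\sum_{k\in\cK}\pi_I(n_k)=\infty.
\end{equation}
Fix $\e\in(0,1/4)$, and define
\begin{equation}\label{eq:Bk}
B_k=\bigcap_{i\in I}\big\{X_{i,h}>\tau_k\text{ for some }h\in(\e2^{k-1},\e2^k]\big\}.
\end{equation}
These events are independent, and $\P(B_k)\asymp\pi_I(n_k)$ for large $k$. On $B_k$ we have $N_i(\tau_k)\le\e n_k$ for $i\in I$. Let $\Omega_k$ be the part of $B_k$ on which
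\begin{align*}
N_i(\tau_k)&\le(1+\e)u_i(\tau_k)&&(i\in\cC_1\setminus I),\\
N_i(\tau_k)&\ge\lfloor(1-\e)u_i(\tau_k)\rfloor&&(i\in\cC_2).
\end{align*}
By independence and Lemma \ref{lem:elem}(a),(b), we have $\P(\Omega_k)\ge c\P(B_k)$. Since $b_j(u(\tau_k))\ge n_k$ for all $j$, on $\Omega_k$ and for large $k\in\cK$,
\[
f(N(\tau_k))\le\frac{(1+\e)r+C\e}{1-2\e}.
\]
By Lemma \ref{lem:KS}, this happens infinitely often with positive probability.

A finite permutation of the gaps does not change $N(t)$ for large $t$. By the Hewitt--Savage law, $\liminf f(N(t))$ is therefore almost surely constant. Letting $\e\downarrow0$ and $r\downarrow\varrho(f)$ shows that it is at most $\varrho(f)$.

\subsection{Choosing the truncation level}
Let $0<r<\varrho(f)$, and put $\cF_k=\{I\subset\cC_1:f(u^I(\tau_k))\le r\}$. Since $J(r)<\infty$, we can choose the $n_k$ so that
\[
\sum_k\pi_k<\infty,\qquad\text{where }\pi_k=\sum_{I\in\cF_k}\pi_I(n_k).
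\]

\begin{lemma}\label{lem:select}
Let $\delta\in(0,1)$. Almost surely, for every large integer $M$ there is an integer $k\in[M/2,M]$ with both of the following properties.
\begin{enumerate}
\item[(i)] The set $I_{M,k}=\{i\in\cC_1:\max_{h\le2^M}X_{i,h}>\tau_k\}$ does not belong to $\cF_k$.
\item[(ii)] For every clock $i$ and all $l\le2^M$,
\[
\Big|\sum_{h\le l}(X_{i,h}\wedge\tau_k)-l\,m_i(\tau_k)\Big|\le\delta2^M\Big(m_i(\tau_k)+\frac{\tau_k}{n_k}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\delta$. Let $B_{M,k}$ be the event that (i) fails. Let $\Delta^i_{M,k}$ be the event that (ii) fails for clock $i$, and let $\Delta_{M,k}=\bigcup_i\Delta^i_{M,k}$. We first show that, for every $h$,
\begin{equation}\label{eq:bern}
\P(\Delta^i_{M,k}\mid X_{i,h})\le C\exp(-c2^{M-k}).
\end{equation}
Divide (ii) by $\tau_k$. The summands lie in $[0,1]$, the right side becomes a number $z\ge\delta2^{M-k-1}$, and the total variance is at most $2^M/u_i(\tau_k)\le z/\delta$. If $z<2$, then $2^{M-k}$ is bounded and \eqref{eq:bern} is trivial. Otherwise, replace $X_{i,h}$ by an independent copy, which changes each partial sum by at most $1\le z/2$. Bernstein's maximal inequality bounds the probability of a deviation $z/2$ by
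\[
2\exp\Big\{-\frac{(z/2)^2}{2z/\delta+z}\Big\}\le2e^{-\delta z/12}.
\]
This proves \eqref{eq:bern}.

Suppose that no $k\in[M/2,M]$ has both properties. If none of the events $B_{M,k}$ occurs, then $\Delta_{M,\lceil M/2\rceil}$ occurs. Otherwise take the largest $k$ for which $B_{M,k}$ occurs. Either $k=M$, or $\Delta_{M,k+1}$ occurs. So failure has probability at most
\begin{equation}\label{eq:fail}
\P(\Delta_{M,\lceil M/2\rceil})+\P(B_{M,M})+\sum_{M/2\le k<M}\P(B_{M,k}\cap\Delta_{M,k+1}).
\end{equation}
The first term is at most $C\exp(-c2^{M/2})$, and the second is at most $\pi_M$.

For the last terms, \eqref{eq:bern} and a union bound over the position of the long gap give
\[
\P\big(\{i\in I_{M,k}\}\cap\Delta^i_{M,k+1}\big)\le C\big(1\wedge2^M\bar F_i(\tau_k)\big)\exp(-c2^{M-k})
\]
for $i\in\cC_1$. Sum over $I\in\cF_k$ and over the clock that violates (ii). Since the clocks are independent,
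\[
\P(B_{M,k}\cap\Delta_{M,k+1})\le C\pi_k\,2^{|\cC_1|(M-k)}\exp(-c2^{M-k}).
\]
This is summable over all pairs $k<M$. Hence \eqref{eq:fail} is summable in $M$, and the Borel--Cantelli lemma applies.
\end{proof}

The next proposition compares the clocks with constant rates, simultaneously on all time intervals. The rates are random and depend on the number of ticks considered.

\begin{proposition}\label{prop:fluid}
Let $0<r<\varrho(f)$, $\delta>0$ and $\Lambda\ge1$. Almost surely, for every sufficiently large real $\nu$ there are an index $j$ and a vector $y\ge0$ with $a_j(y)=r\,b_j(y)$ such that, whenever $0\le s\le t$ and $N_i(t)\le\Lambda\nu$,
\begin{align}
N_i(t)-N_i(s)&\ge y_i(t-s)-\delta\nu&&\text{if }i\in\cC_1,\label{eq:low}\\
N_i(t)-N_i(s)&\le y_i(t-s)+\delta\nu&&\text{if }i\in\cC_2\text{ and }b_{ji}>0.\label{eq:up}
\end{align}
\end{proposition}

\begin{proof}
Choose $M$ with $2^{M-1}<\Lambda\nu+1\le2^M$, and take $k$ from Lemma \ref{lem:select}, applied with a small $\delta'$. Write $I=I_{M,k}$, $m_i=m_i(\tau_k)$ and $\kappa=n_k/\tau_k$.

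The vector $z=u^I(\tau_k)/\tau_k$ satisfies $f(z)>r$ and $\min_jb_j(z)=\kappa$. Multiply its $\cC_1$-coordinates by $r/f(z)$ to obtain $y$ with $f(y)=r$. Let $j$ attain the maximum in $f(y)$. An index that minimises $b_\cdot(y)$ shows that $y_i\le C\kappa$ for $i\in\cC_1$, because all coefficients $a_{\cdot i}$ are positive. Then $b_j(y)=a_j(y)/r\le C\kappa$, so $y_i\le C\kappa$ also when $b_{ji}>0$. Here $C$ depends only on $f$ and $r$.

For $i\in I$ we have $y_i=0$, and \eqref{eq:low} is trivial. For $i\in\cC_1\setminus I$, none of the first $2^M$ gaps is truncated. Hence (ii) gives
\begin{align*}
t-s&\le S_i(N_i(t)+1)-S_i(N_i(s))\\
&\le(N_i(t)-N_i(s)+1)m_i+2\delta'2^M(m_i+1/\kappa).
\end{align*}
Multiply by $y_i\le\min(1/m_i,C\kappa)$. This gives \eqref{eq:low} with error $1+2\delta'2^M(1+C)$.

Now let $b_{ji}>0$ and $N_i(t)>N_i(s)$. Truncation only shortens gaps, so
\begin{align*}
t-s&\ge S_i(N_i(t))-S_i(N_i(s)+1)\\
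&\ge(N_i(t)-N_i(s)-1)m_i-2\delta'2^M(m_i+1/\kappa).
\end{align*}
Multiplying by $y_i=1/m_i\le C\kappa$ gives \eqref{eq:up} with the same error. The error is at most $\delta\nu$ if $\delta'$ is small and $\nu$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
Only the lower bound remains. Let $0<r<\varrho(f)$ and $\delta\in(0,1)$. Constants here depend only on $f$ and $r$. Suppose that $f(N(t))\le r$ at a large time $t$, and put $\nu=\min_jb_j(N(t))$. Then $N_i(t)\le C_1\nu$ for $i\in\cC_1$. Proposition \ref{prop:fluid}, with any $\Lambda\ge C_1$, gives
\begin{equation}\label{eq:chain}
r\,b_j(y)\,t=a_j(y)\,t\le a_j(N(t))+C\delta\nu.
\end{equation}
So $y_it\le C_2\nu$ when $b_{ji}>0$, with $C_2$ independent of $\Lambda$.

Take $\Lambda=\max(C_1,C_2+2)$. For such $i$, the process $N_i$ cannot reach $\lfloor\Lambda\nu\rfloor$ by time $t$, since \eqref{eq:up} would fail when it did. Hence \eqref{eq:up} applies on $[0,t]$. Together with \eqref{eq:chain} it gives
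\[
r\,b_j(N(t))\le a_j(N(t))+C\delta\nu.
\]
As $\nu\le b_j(N(t))$, we obtain $f(N(t))\ge r-C\delta$. Let $\delta\downarrow0$ and $r\uparrow\varrho(f)$.
\end{proof}

\section{Rate stability and the single station}\label{sec:rate}

Fix a station $j$. Let $\cU$ be the set of stations from which $j$ can be reached, including $j$. No customer moves into $\cU$ from another station, so we restrict all row vectors and matrices to $\cU$. Let $\nu(t)$ count the external arrivals to $\cU$. Then $\nu(t)\to\infty$, $V_j\asymp\nu$, and $V_{j'}\le C\nu$ for $j'\in\cU$. Put
\[
W=V-D,\qquad\xi_{j'}=\sum_{j''}\big(R_{j''j'}(D_{j''})-p_{j''j'}D_{j''}\big).
\]
Since $V=E+VP$,
\begin{equation}\label{eq:W}
W=L+WP-\xi,\qquad W=(L-\xi)G.
\end{equation}
The strong law for the routing decisions gives $\sup_{s\le t}|\xi(s)|=o(|D(t)|)+O(1)$. Also $D\le V+\xi G$, because $L\ge0$. So, almost surely for large $t$ and with a deterministic $C$,
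\begin{equation}\label{eq:xi}
|D(t)|\le C\nu(t),\qquad\sup_{s\le t}|\xi(s)|=o(\nu(t)).
\end{equation}

\begin{lemma}\label{lem:sat}
Let $j'\in\cU$, $0<r<\varrho(\Gamma_{j'}/V_{j'})$ and $\delta>0$. Almost surely, for all large $t$, if $0\le s'\le s\le t$ and all servers at $j'$ are busy throughout $(s',s)$, then
\[
D_{j'}(s)-D_{j'}(s')\ge r\big(V_{j'}(s)-V_{j'}(s')\big)-\delta\nu(t).
\]
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:fluid} to $\Gamma_{j'}/V_{j'}$ with $\nu=\nu(t)$ and a smaller $\delta$. By \eqref{eq:xi}, a fixed $\Lambda$ covers all ticks used by time $t$. We obtain rates with $\sum_{i\in\cS_{j'}}y_i=r\sum_{i\in\cA}v_{ij'}y_i$. Apply \eqref{eq:low} to each server on $[T_i(s'),T_i(s)]$, which has length $s-s'$. Apply \eqref{eq:up} to the streams on $[s',s]$, and add.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
If the network is rate stable, then \eqref{eq:W} and \eqref{eq:xi} give $W_j=o(\nu)=o(V_j)$. Hence $\liminf\Gamma_j/V_j\ge\liminf D_j/V_j=1$ for every $j$. By Theorem \ref{thm:law}, $\rho_+\le1$.

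Conversely, let $\rho_+\le1$ and $\delta\in(0,1)$. We use the contraction argument familiar from orthant reflection \cite{HR}. Let $W^*$ be the coordinatewise supremum of $W$ on $[0,t]$. Given $j'\in\cU$ and $s\le t$, let $s'$ be the supremum of the times in $[0,s]$ at which $j'$ has an idle server. Each clock ticks at most once at any instant, so $L_{j'}(s')\le C$. By \eqref{eq:W} and \eqref{eq:xi},
\[
W_{j'}(s')\le(W^*P)_{j'}+o(\nu(t)).
\]
Lemma \ref{lem:sat} with $r=1-\delta$ gives $W_{j'}(s)-W_{j'}(s')\le C\delta\nu(t)$. Thus $W^*\le W^*P+C\delta\nu(t)\mathbf 1$ for large $t$, with $C$ independent of $\delta$. Multiplying by $G$ gives $W^*\le C\delta\nu(t)\mathbf 1$. Finally, $L_j\le(LG)_j=W_j+o(\nu)$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
In both models $L\ge(A-\Gamma)^+$. With Theorem \ref{thm:law}, this gives the inequality ``$\ge$'' in both limits.

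Call the restless queue \emph{saturated} when $L>0$, and the ordinary queue saturated when all servers are busy. On the event that the queue is saturated at all large times, we claim that
\begin{equation}\label{eq:sat}
L=A-(1+o(1))\Gamma.
\end{equation}
For the restless queue, the running infimum is then eventually constant. For the ordinary queue, eventually $T_i(t)=t-c_i$ with $c_i<\infty$. The sum of $X_{i,h}\wedge1$ over $N_i(t-c_i)+1<h\le N_i(t)$ is at most $c_i$. The strong law for these bounded variables gives $N_i(t-c_i)\sim N_i(t)$, which proves \eqref{eq:sat}.

Since $L\ge0$, relation \eqref{eq:sat} forces $\rho_-\ge1$, and it gives $\liminf L/A=1-1/\rho_-$. On the complementary event, $L$ is bounded along a sequence of times tending to infinity, so $\liminf L/A=0$. This proves the statements about $\rho_-$.

For the upper limit we may assume $\rho_+<\infty$. Let $0<r<\min(1,1/\rho_+)$, and apply Lemma \ref{lem:sat} from the last time before $t$ at which a server is idle. This gives $L(t)\le C+(1-r+\delta)A(t)$ for large $t$. Let $\delta\downarrow0$ and $r\uparrow\min(1,1/\rho_+)$.
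\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:empty}(2)]
Here $\nu=A$ for every $j$. Let $1<r<\rho_-$. At every large time some $j$ has $V_j\ge r\Gamma_j\ge rD_j$, and hence $W_j\ge cA$. By \eqref{eq:W} and \eqref{eq:xi}, $W_j\le C\sum_{j'}L_{j'}+o(A)$.
\end{proof}

\section{Emptying the Jackson network}\label{sec:empty}

It remains to prove Theorem \ref{thm:empty}(1). The preceding arguments allow errors of order $\delta\nu$, whereas now every queue must be exactly zero. We first find times at which all streams are quiet, looking backwards on every time scale. We then show that the network empties shortly after infinitely many of these times.

\subsection{Idle periods of one stream}
For a clock and a rate $\lambda>0$, put $N(s)=0$ for $s<0$, and define
\[
w(t)=\sup_{s\le t}\Big\{\frac{N(t)-N(s)}\lambda-(t-s)\Big\}.
\]
This is the workload of an auxiliary queue in which every tick brings work $1/\lambda$. It is nonincreasing in $\lambda$. It vanishes exactly when $N(t)-N(s)\le\lambda(t-s)$ for all $s\le t$.

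\begin{lemma}\label{lem:idle}
Let $\eta,\theta\in(0,1/2]$. There are $K_0=K_0(\eta)$ and $c=c(\eta,\theta)>0$ such that the following hold for every clock and all $\lambda,y>0$ with $\lambda m(y)\ge1+\eta$.
\begin{enumerate}
\item[(a)] $\P\{w(t)>K_0y\}\le1/4$ for all $t$.
\item[(b)] Suppose also that $\lambda y\ge64/(\eta\theta)$, and that $\sigma>y$ satisfies $m(y)\le(1-\eta)m(\sigma)$. For every $t\ge0$, with probability at least $c$, the function $w$ vanishes on a subinterval of $[t,t+\theta\sigma]$ of length $\theta y/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $u(y)\le\lambda y/(1+\eta)$, and in particular $\lambda y\ge1$.

(a) If $w(t)>K_0y$, then for some integer $h\ge1$ the interval $(t-hy,t]$ contains more than $q=\lfloor\lambda y(h-1+K_0)\rfloor$ ticks. Use the renewal property at the first of them, and Lemma \ref{lem:elem}(c) with $a=\eta/2$. The probability of this event is at most
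\[
\P\{S(q)\le hy\}\le\exp\Big\{ah-a\,\frac{1+\eta}{1+a}(h-2+K_0)\Big\}.
\]
The sum over $h$ is at most $1/4$ if $K_0$ is large.

(b) Put $z=\theta y/16$, so that $1/\lambda\le\eta z/4$. We first show that
\begin{equation}\label{eq:small}
\P\{w(t)\le z\}\ge c.
\end{equation}
Given the history up to time $s$, the number of ticks in $(s,s+z]$ is stochastically at most $1+N(z)$. By Lemma \ref{lem:elem}(b), with conditional probability at least $c_0(\eta,\theta)>0$ they bring work at most
\[
\frac1\lambda+\frac{1+\eta/4}{1+\eta}\,z\le(1-\eta/4)z.
\]
In that case $w(s+z)\le\max\{w(s)-\eta z/4,\,z\}$. Apply this $q=\lceil64K_0/(\eta\theta)\rceil$ times, starting from $t-qz$. With part (a), this proves \eqref{eq:small}.

Now condition on the history up to the first tick $t'>t$, and assume $w(t)\le z$. If $t'>t+\theta\sigma/2$, then $w$ vanishes on $[t+z,t+\theta\sigma/2]$, and we are done. Otherwise note that $w(t')\le\theta y/8$. Denote the subsequent gaps by $X_1,X_2,\dots$ and their partial sums by $S(l)$. Lindley's recursion gives
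\[
w(t'+S(l))\le w(t')+Z_l,\qquad Z_l=\max_{0\le h\le l}\sum_{h<q\le l}(1/\lambda-X_q).
\]
By Lemma \ref{lem:elem}(c), $\E\exp\{\eta(1/\lambda-X_1)/y\}\le1$. Reverse the order of the summands and use the maximal inequality for nonnegative supermartingales. This gives
\[
\P\{Z_l\le\theta y/8\}\ge c_1:=1-e^{-\eta\theta/8}.
\]
For $l\le l_0:=c_1\theta u(\sigma)/16$, Lemma \ref{lem:elem}(a) gives $\P\{S(l)>\theta\sigma/8\}\le c_1/2$.

Call $l\in[0,l_0]$ \emph{good} if $Z_l\le\theta y/8$, $S(l)\le\theta\sigma/8$ and $X_{l+1}>y$. Put $g=(\lfloor l_0\rfloor+1)\bar F(y)$. The number of good indices has mean at least $c_1g/2$ and second moment at most $g+g^2$. By \eqref{eq:basic}, $u(\sigma)\bar F(y)\ge\eta$, so $g\ge c_1\theta\eta/16$. Hence a good index exists with probability bounded below in terms of $\eta$ and $\theta$.

If $l$ is good, then $t''=t'+S(l)\le t+5\theta\sigma/8$ and $w(t'')\le\theta y/4$. The next gap exceeds $y$. So $w$ vanishes on $[t''+\theta y/4,\,t''+3\theta y/8]$.
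\end{proof}

\begin{lemma}\label{lem:finite}
Suppose that the gaps have finite mean and unbounded support, and that $\lambda\E X_1>1$. For every $h_0>0$,
\[
\liminf_{t\to\infty}\P\{w=0\text{ on }[t,t+h_0]\}>0.
\]
\end{lemma}

\begin{proof}
The variables $w(s)$ are controlled by Lemma \ref{lem:idle}(a), and the residual times of a renewal process with finite mean are tight. So there is $K_1\ge1/\lambda$ such that, for all $s\ge0$, with probability at least $1/2$ we have $w(s)\le K_1$ and the next tick falls in $(s,s+K_1]$. Take $s=t-3K_1$. If the gap after that tick exceeds $3K_1+h_0$, then $w=0$ on $[t,t+h_0]$. This has conditional probability $\bar F(3K_1+h_0)>0$.
\end{proof}

\subsection{Simultaneous quiet times}
From now on the hypotheses of Theorem \ref{thm:empty}(1) are in force, and the clock of the server at station $j$ is labelled $j$. For the form $f=\max_jV_j/\Gamma_j$, and suppressing the index $k$, put
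\[
n=n_k,\qquad\tau=\tau_k,\qquad\mu_j=1/m_j(\tau),\qquad\kappa=\min_j\mu_j=n/\tau.
\]

\begin{proposition}\label{prop:quiet}
There are $r<1$, an infinite set $\cK$, and for $k\in\cK$ points $n_k\in[2^k,2^{k+1}]$ and rates $\lambda_i=\lambda_{i,k}>0$, such that
\begin{equation}\label{eq:rates}
\sum_{i\in\cA}v_{ij}\lambda_i\le r\mu_j\qquad\text{for all }j,
\end{equation}
and the following holds. For each $K>0$, almost surely, for infinitely many $k\in\cK$ there is $t\in[\tau/2,\tau]$ with
\begin{equation}\label{eq:quiet}
\begin{gathered}
N_i(t)-N_i(s)\le\lambda_i(t-s)\quad(i\in\cA,\ 0\le s\le t),\\
A(t+K/\kappa)=A(t).
\end{gathered}
\end{equation}
\end{proposition}

Note that \eqref{eq:rates} implies $\lambda_i\le C\kappa$, because all $v_{ij}$ are positive.

\begin{proof}
Take $r_0\in(\rho_-,1)$, and choose $I,\cK,n_k$ as in \eqref{eq:div} with $r_0$ in place of $r$. Fix $\eta\in(0,1)$ so small that
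\[
r_1:=r_0+2\eta\max_j\sum_iv_{ij}<1.
\]
For each $k$, remove from $I$ the streams with $u_i(\tau)<\eta n$. This does not decrease $\pi_I(n)$. Pass to a subset of $\cK$ on which the reduced set, again called $I$, is constant and $\sum_k\pi_I(n_k)$ still diverges. Define
\[
\lambda_i=\eta\kappa\quad(i\in I),\qquad\lambda_i=\eta\kappa+1/m_i(\tau)\quad(i\notin I).
\]
A removed stream has $1/m_i(\tau)<\eta\kappa$, so \eqref{eq:rates} holds with $r_1$. Thus $\eta\kappa\le\lambda_i\le C\kappa$, and
\begin{equation}\label{eq:slack}
\lambda_im_i(\tau)\ge1+\eta/C\qquad(i\notin I).
\end{equation}
Choose $\eta_1\in(0,1/2]$ with $(1+\eta/C)(1-\eta_1)^{|\cA|}\ge1+\eta_1$. Let $w_i$ be the auxiliary workload of stream $i$ at rate $\lambda_i$. For large $k$ we construct an interval on which all $w_i$ vanish.

\emph{Streams in $I$.} Let $\e=\eta/8$. For $h\in(\e2^{k-1},\e2^k]$, the events
\[
\{S_i(h-1)\le\tau/4,\ X_{i,h}>\tau\}
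\]
are disjoint. Since $u_i(\tau)\ge\eta n$, Lemma \ref{lem:elem}(a) shows that each has probability at least $\bar F_i(\tau)/2$. On their union, all ticks of stream $i$ in $[0,\tau]$ occur by time $\tau/4$, and they bring work at most $\e n/(\eta\kappa)=\tau/8$. Hence, with probability at least $c\pi_I(n)$, the event $B_k$ of \eqref{eq:Bk} occurs and $w_i=0$ on $H_0=[\tau/2,\tau]$ for all $i\in I$.

\emph{Other streams with infinite mean.} We order these by a deterministic rule. Put $\sigma_0=\tau$. Given $\sigma_{p-1}$, solve $m_i(y)=(1-\eta_1)m_i(\sigma_{p-1})$ for each stream $i$ not yet used. Let $\sigma_p$ be the largest solution, and let $i_p$ be a stream that attains it. Every unused stream satisfies $m_i(\sigma_p)\ge(1-\eta_1)m_i(\sigma_{p-1})$. Therefore
\[
m_{i_p}(\sigma_p)\ge(1-\eta_1)^pm_{i_p}(\tau).
\]
With \eqref{eq:slack}, this gives $\lambda_{i_p}m_{i_p}(\sigma_p)\ge1+\eta_1$. Since the means are infinite, it also gives $\sigma_p\to\infty$ as $k\to\infty$. Hence
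\[
\lambda_{i_p}\sigma_p\ge u_{i_p}(\sigma_p)\to\infty.
\]
Let $\theta_p=8^{-p}/2$. Suppose that an interval $H_{p-1}$ of length $\theta_{p-1}\sigma_{p-1}$ has been selected using the earlier streams. Stream $i_p$ is independent of it. By Lemma \ref{lem:idle}(b), with conditional probability at least $c$ there is $H_p\subset H_{p-1}$, of length $\theta_p\sigma_p$, on which $w_{i_p}=0$. We take the leftmost one.

The length of the last interval, multiplied by $\kappa$, tends to infinity. This follows from $\lambda_i\le C\kappa$, or from $\kappa\tau=n$ if there are no such streams. Let $H$ be its initial part of length $K/\kappa$.

\emph{Other streams with finite mean.} If $i$ is such a stream, then \eqref{eq:slack} gives $\lambda_i\ge(1+\eta/C)/\E X_{i,1}$. In particular $K/\kappa$ is bounded in $k$. By Lemma \ref{lem:finite} and monotonicity in $\lambda$, we have $w_i=0$ on $H$ with conditional probability at least $c$.

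When all $w_i$ vanish on $H$, its left endpoint satisfies \eqref{eq:quiet}. This happens together with $B_k$ with probability at least $c\pi_I(n_k)\ge c\P(B_k)$. By Lemma \ref{lem:KS}, it happens infinitely often with positive probability.

For $\gamma>1$, let $Q_\gamma$ be the event that \eqref{eq:quiet}, with $\gamma\lambda_i$ in place of $\lambda_i$, holds for infinitely many $k\in\cK$ and some $t\in[\tau/2,\tau]$. A finite permutation of the gaps changes each $N_i$ by a bounded amount on a bounded set of times. Since $\lambda_i\tau\ge\eta n\to\infty$, it maps $Q_\gamma$ into $Q_{\gamma'}$ for every $\gamma'>\gamma$. So $\bigcap_{\gamma>1}Q_\gamma$ is exchangeable, and it has probability one by the Hewitt--Savage law. Fix $\gamma>1$ with $r=\gamma r_1<1$, and rename $\gamma\lambda_i$ as $\lambda_i$.
\end{proof}

\subsection{Services and routing before a quiet time}
We need an estimate that is uniform over the service distributions.

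\begin{lemma}\label{lem:window}
For $\delta\in(0,1]$ there is $c(\delta)>0$ such that, for all i.i.d.\ $Y_h\ge0$ with $\E Y_h\le1$,
\[
\P\Big\{\sum_{l'<h\le l}Y_h\le l-l'+\delta l\ \text{ for all }0\le l'\le l\Big\}\ge c(\delta).
\]
\end{lemma}

Condition on the streams, and choose times $t=t_k$ satisfying \eqref{eq:quiet} for infinitely many $k$. The value of $K$ will be fixed at the end.

We use the decomposition into single customers of Baccelli and Foss \cite{BF}. Imagine that customers pass through the network one at a time, in order of arrival. At each station, the customer takes the next unused service time and routing decision. Call the variables taken by one customer its \emph{itinerary}. The itineraries are independent. Each route is a Markov chain with matrix $P$, and the service times are independent of the routes.

Let $U_j$ be the number of visits to $j$ in the first $A(t)$ itineraries. Then
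\begin{equation}\label{eq:U}
U_j=E_j(t)+\sum_{j'}R_{j'j}(U_{j'}).
\end{equation}
In the actual network, until the first external arrival after $t$, no station $j$ receives or serves more than $U_j$ customers. This follows from \eqref{eq:U} by induction over event times, since a customer arrives at a station strictly before completing service there.

Read the variables backwards from $U_j$, by putting
\[
X'_{j,h}=X_{j,U_j+1-h},\qquad R'_{jj'}(l)=R_{jj'}(U_j)-R_{jj'}(U_j-l).
\]
Call $k$ \emph{$(\delta,b)$-regular} if, for all $j,j'$ and $0\le l'\le l\le U_j$,
\begin{equation}\label{eq:reg}
R'_{jj'}(l)\le(p_{jj'}+\delta)l+b,\qquad\sum_{l'<h\le l}X'_{j,h}\le\frac{l-l'+\delta l}{\mu_j}.
\end{equation}

\begin{lemma}\label{lem:reg}
For $\delta\in(0,1)$ there is $b$, independent of $K$ and of the realisation of the streams, such that almost surely infinitely many of the chosen $k$ are $(\delta,b)$-regular.
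\end{lemma}

\begin{proof}
Put $\delta'=\delta/2$, and list the first $A(t)$ itineraries in reverse order. Let $\zeta_q$ be the number of visits to $j$ in the $q$-th of them. Let $\zeta'_q$ be the number of these visits that are followed by a move to $j'$. If the $l$-th last decision at $j$ belongs to the $q$-th itinerary, then
\[
R'_{jj'}(l)-(p_{jj'}+\delta')l\le\sum_{h<q}\big(\zeta'_h-(p_{jj'}+\delta')\zeta_h\big)+\zeta_q.
\]
The pairs $(\zeta_h,\zeta'_h)$ are independent. Their laws belong to a fixed finite family with exponential tails, and the summands have mean at most $-\delta'\min_iv_{ij}<0$. An exponential Chebyshev bound, summed over $q$, gives $b$ such that the routing inequalities in \eqref{eq:reg} hold for $(\delta',b)$ with probability at least $3/4$. By \eqref{eq:quiet} we have $A(t)\le Cn$. So Markov's inequality gives $\max_jU_j\le Cn$ with probability at least $3/4$, after increasing $C$.

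Condition on routes with both properties. The $X'_{j,h}$ are then independent, and have the service law of station $j$. The variables $\mu_j(X'_{j,h}\wedge\tau)$ have mean one. By Lemma \ref{lem:window}, the service inequalities with $\delta'$ hold for the truncated times with probability at least $c$.

Also $\bar F_j(\tau)\le1/u_j(\tau)\le1/n$. So no truncation occurs with probability at least $(1-1/n)^{Cn}\ge c$. Both events are decreasing in the service times. By Harris's inequality, decreasing events of independent variables are positively correlated. Thus every large chosen $k$ is $(\delta',b)$-regular with probability at least $c$, and infinitely many are so with positive probability.

Consider the event that $U_j\to\infty$ for all $j$ and that, for every $\delta''>\delta'$, infinitely many $k$ are $(\delta'',b)$-regular. It has positive probability. Replacing finitely many itineraries affects only boundedly many terms at the far ends of the reversed lists. At these terms $l\to\infty$, while $\mu_j\le1/m_j(1)$ stays bounded. So the change is absorbed by any increase of $\delta''$. The event is therefore a tail event of the itineraries, and has probability one by Kolmogorov's law.
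\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:empty}(1)]
Let $P_\delta$ have entries $(1+\delta)(p_{jj'}+\delta)$. For small $\delta$ its spectral radius is less than one. Put $\bar\lambda_j=\sum_{i:\,e(i)=j}\lambda_i$ and
\[
x=(1+\delta)\bar\lambda(\mathrm{Id}-P_\delta)^{-1},\qquad\text{so that}\qquad x=(1+\delta)\bar\lambda+xP_\delta.
\]
Since $\lambda_i\le C\kappa$, inequality \eqref{eq:rates} gives $x_j\le r\mu_j+C\delta\kappa$. Fix $\delta\in(0,1)$ so small that $x_j\le\mu_j$ for all $j$ and $k$, and take $b$ from Lemma \ref{lem:reg}.

Let $k$ be $(\delta,b)$-regular and $t=t_k$. For $s\le t$, put
\[
Z_j(s)=U_j-D_j(s)\ge L_j(s),\qquad\beta_j=\sup_{0\le s\le t}\{Z_j(s)-x_j(t-s)\}.
\]
If station $j$ is empty at time $s$, then \eqref{eq:U} gives
\[
Z_j(s)=E_j(t)-E_j(s)+\sum_{j'}R'_{j'j}(Z_{j'}(s)).
\]
By \eqref{eq:quiet}, \eqref{eq:reg} and the equation for $x$, it follows that
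\begin{equation}\label{eq:atzero}
(1+\delta)Z_j(s)\le x_j(t-s)+(\beta P_\delta)_j+2db.
\end{equation}
The same bound holds for $Z_j(s-)$ if the station is empty just before $s$.

If station $j$ is not empty at $s$, let $s'$ be the start of its current busy period. The services performed during $[s',s]$ have reversed indices from $Z_j(s'-)$ down to $Z_j(s)\ge1$. So \eqref{eq:reg} gives
\[
\mu_j(s-s')\le(1+\delta)Z_j(s'-)-Z_j(s)+1.
\]
Combine this with \eqref{eq:atzero} at $s'-$, and use $x_j\le\mu_j$. In both cases we obtain
\[
Z_j(s)\le x_j(t-s)+(\beta P_\delta)_j+2db+1.
\]
Hence $\beta\le\beta P_\delta+(2db+1)\mathbf 1$. It follows that $Z_j(t)\le\beta_j\le b'$, where $b'$ depends only on $P$, $\delta$ and $b$.

By \eqref{eq:reg}, the services still to be performed for the customers present at time $t$ have total length at most $\sum_j2b'/\mu_j\le2db'/\kappa$. At least one server works whenever the network is not empty. Choose $K=2db'+1$, which is allowed because $b'$ does not depend on $K$. By \eqref{eq:quiet} there are no external arrivals in $(t,t+K/\kappa]$, so the network is empty at time $t+K/\kappa$. By Proposition \ref{prop:quiet} and Lemma \ref{lem:reg}, this happens for infinitely many $k$ almost surely, and $t_k\ge\tau_k/2\to\infty$.
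\end{proof}

\appendix
\section{Proofs of Lemmas \ref{lem:elem} and \ref{lem:window}}

\begin{proof}[Proof of Lemma \ref{lem:elem}]
Let $Y=\sum_{l\le h}(X_l\wedge x)/x$. It has mean $\mu=h/u(x)$ and variance at most $\mu$. If $S(h)>\theta x$ then $Y\ge\theta$, so (a) is Markov's inequality.

For (b), take $h=\lceil(1+\e)\theta u(x)\rceil$, so that $\mu\ge(1+\e)\theta$. Cantelli's inequality gives
\[
\P\{Y>\theta\}\ge\Big(1+\frac{\mu}{(\mu-\theta)^2}\Big)^{-1}\ge\frac{\e^2\theta}3,
\]
and $Y>\theta$ implies $N(\theta x)\le h-1$.

For (c), use $e^{-av}\le1-(1-e^{-a})(v\wedge1)$ for $v\ge0$, together with $1-e^{-a}\ge a/(1+a)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Let $\gamma=\delta^2/96$ and $Y'_h=Y_h\wedge\gamma h$. Then
\[
\sum_h\frac{\operatorname{Var}Y'_h}{h^2}\le\E\Big(\sum_{h\le Y_1/\gamma}\gamma^2+Y_1^2\sum_{h>Y_1/\gamma}h^{-2}\Big)\le3\gamma.
\]
By the H\'ajek--R\'enyi inequality, $|\sum_{h\le l}(Y'_h-\E Y'_h)|\le\delta l/4$ for all $l$ with probability at least $1-48\gamma/\delta^2=1/2$. So the decreasing event
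\[
\Omega=\Big\{\sum_{l'<h\le l}Y'_h\le l-l'+\delta l/2\ \text{ for all }l'\le l\Big\}
\]
has probability at least $1/2$.

The event $\Omega'=\{Y_h\le\max(1+\delta/2,\gamma h)\text{ for all }h\}$ is also decreasing. Each of its independent conditions has probability at least $\delta/3$, and the failure probabilities sum to at most $1/\gamma$. Hence $\P(\Omega')\ge c(\delta)$. Harris's inequality gives $\P(\Omega\cap\Omega')\ge c(\delta)/2$.

On $\Omega\cap\Omega'$, split a sum over $(l',l]$ at $h_0=(1+\delta/2)/\gamma$. Terms with $h\le h_0$ are at most $1+\delta/2$, and terms with $h>h_0$ equal $Y'_h$. Each part exceeds its number of terms by at most $\delta l/2$.
\end{proof}

\end{document}
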